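# Universal minors of good LDPC codes and the hardness of correlation maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the columns of a sensing matrix are the codewords of a binary linear code, the selection step of greedy reconstruction becomes maximum-likelihood decoding. This problem is NP-hard for specially constructed codes, which leaves open whether a well-chosen low-density parity-check (LDPC) code makes it easy. We show that *every* binary LDPC code of length $m$, with bounded row weights and with rate and relative distance bounded away from zero, yields every binary linear code of length $m^{\Omega(1)}$ by shortening and puncturing. The required coordinates can be found in expected polynomial time. Consequently, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no family of such codes with polynomially spaced lengths has polynomial-size circuits for exact soft-decision decoding of worst-case inputs. The same conclusion holds for exact correlation maximization with LDPC-based sensing matrices that have $N$ columns, coherence at most $1/2$, and at most $(\log N)^{2-\epsilon}$ rows.

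**Keywords:** Code minors, compressive sensing, low-density parity-check codes, maximum-likelihood decoding, NP-hardness, Orthogonal Matching Pursuit.

## 1 Introduction

Compressive sensing recovers a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from $m\ll N$ possibly noisy measurements
$$\mathbf y\approx\mathbf\Phi\mathbf x .$$
Greedy methods such as Orthogonal Matching Pursuit [1] and Subspace Pursuit [2] repeatedly search for the columns of $\mathbf\Phi$ most correlated with a residual. For an unstructured matrix, each search inspects all $N$ columns.

Dai, Milenkovic and Pham [3] proposed using the codewords of an LDPC code [4] as columns. Correlation maximization then becomes soft-decision maximum-likelihood (ML) decoding of a code of length $m=O(K^2\log N)$. They approximate this step by several variants of belief propagation. Their approach raises a basic question. The designer is free to choose the code, so is there an LDPC code of large distance for which correlation maximization can be performed *exactly* in time polynomial in $m$?

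The classical hardness theorems do not answer this question. In the theorem of Berlekamp, McEliece and van Tilborg [5], the code is part of the input. Bruck and Naor [6] allow a fixed code and unlimited preprocessing, but they choose that code for the purposes of the reduction. Moreover, sparse checks alone do not imply hardness. Cycle codes of cubic graphs are LDPC codes of positive rate, and they can be decoded exactly in polynomial time (see [7]).

We give a negative answer for codes of linear distance and dimension at least $m^{1/2+\epsilon}$, under standard complexity assumptions. It follows from an unconditional structural theorem: each LDPC code with these parameters contains all polynomially shorter binary linear codes as minors. No expansion, girth, symmetry or randomness of the code is assumed.

The closest earlier result is due to Nelson and van Zwam [8]. They showed that every binary linear code is a minor of some member of any asymptotically good sequence of binary linear codes. Their theorem needs no sparsity, but it rests on the matroid structure theory of Geelen, Gerards and Whittle and gives no polynomial bound on the length of that member. A hardness reduction needs such a bound. Earlier, Kashyap [7] showed that several families with polynomial-time ML decoders are not asymptotically good, and noted that other good families might still have such decoders. Ascoli et al. [9] prove universality results for random graphs and binary matroids. On the algorithmic side, Xu and Hassibi [10] obtain exact decoding of certain expander codes in polynomial *average* time over a binary symmetric channel. This is consistent with our worst-case result.

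The proof has two parts. First, a random exploration of the parity checks produces exponentially many vectors of small weight. The minimum distance forces their syndromes to differ, and this yields many independent ways to alter an information set. Second, we use these alterations to prescribe a minor. The alterations are guided by a random sample of coordinates, but depend on it so weakly that the sample remains representative. This last principle is borrowed from adaptive data analysis [11].

Section 2 gives the definitions. Section 3 states the main results, derives the hardness theorem, and constructs the information sets. Section 4 presents and analyzes the embedding algorithm, and Section 5 concludes. A sampling estimate is proved in the Appendix.

## 2 Code-Based Sensing Matrices and Minors

We follow the notation of [3]. An $[m,s,d]$ code $\mathcal C$ is a binary linear code of length $m\ge2$, dimension $s$ and minimum distance $d$. It is specified by a parity-check matrix $\mathbf H$ whose rows have weight at most $w$. The supports of the rows are called *checks*. After discarding dependent rows, there are at most $m$ checks. Logarithms are binary, and $[n]=\{1,\dots,n\}$.

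The sensing matrix $\mathbf\Phi$ of $\mathcal C$ has $N=2^s-1$ columns
$$\boldsymbol\varphi_{\mathbf c}=m^{-1/2}\big((-1)^{c_1},\dots,(-1)^{c_m}\big),\qquad \mathbf c\in\mathcal C\setminus\{0\}.$$
Its coherence $\mu$ is the largest absolute inner product of two distinct columns. If $s\ge2$, each nonzero codeword is a sum of two distinct nonzero codewords, and hence $d\ge(1-\mu)m/2$.

**Definition 1.** For an integer vector $\mathbf y$, let $f_{\mathbf y}(\mathbf c)=\sum_i y_i(-1)^{c_i}$. *Soft-decision ML decoding* asks for a codeword maximizing $f_{\mathbf y}$. *Correlation maximization* asks for a nonzero codeword maximizing $|f_{\mathbf y}(\mathbf c)|=\sqrt m\,|\langle\mathbf y,\boldsymbol\varphi_{\mathbf c}\rangle|$.

**Definition 2.** A code $\mathcal G\subseteq\mathbb F_2^\ell$ is a *minor* of $\mathcal C$ if there are a set $Z\subseteq[m]$ and an ordered list $I$ of $\ell$ distinct positions outside $Z$ such that
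$$\mathcal G=\{\mathbf c_I:\ \mathbf c\in\mathcal C,\ \mathbf c_Z=0\}.\tag{1}$$
In other words, $\mathcal C$ is shortened on $Z$ and punctured outside $Z\cup I$.

## 3 Universality and Hardness of LDPC Codes

### 3.1 Main Results

For a code as in Section 2, put
$$\Lambda=\frac{s^2}{w^4\,m\log m}.$$
If the rate $s/m$ is bounded below and $w$ is bounded above, then $\Lambda=\Omega(m/\log m)$.

**Theorem 1.** *For every $\delta\in(0,1/2]$ there is a constant $c>0$ with the following property. Let $\mathcal C$ be an $[m,s,d]$ code with $d\ge\delta m$ and checks of size at most $w$. Then every binary linear code $\mathcal G$ of length at most $c\Lambda^c$ is a minor of $\mathcal C$. Given $\mathbf H$ and a basis of $\mathcal G$, a randomized algorithm finds $Z$ and $I$ satisfying (1) in expected time polynomial in $m$.*

A family of codes has *polynomially spaced lengths* if, for every $t\ge 2$, it has a member of length between $t$ and $t^{O(1)}$. It is *constructible* if the matrix $\mathbf H$ of such a member can be computed in time polynomial in $t$.

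**Theorem 2.** *Fix $\delta,\epsilon>0$. Consider any family of codes with polynomially spaced lengths whose members satisfy*
$$d\ge\delta m\qquad\text{and}\qquad s^2\ge w^4m^{1+\epsilon}.$$
*Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, neither problem in Definition 1 has polynomial-size circuits on this family. If the family is constructible, both problems are NP-hard under zero-error randomized reductions. These statements hold even when $|y_i|\le m$ for all $i$.*

**Remark 1.** The circuit formulation allows arbitrary preprocessing of the code, provided that the stored result has polynomial size.

**Remark 2.** Let $w$ be bounded. A sensing matrix with $\mu\le1/2$ and $m\le(\log N)^{2-\epsilon}$ satisfies both inequalities for large $m$, with $\delta=1/4$ and a smaller $\epsilon$. This includes the parameters $\mu\le1/(2K)$ and $m=O(K^2\log N)$ of [3] whenever $K\le(\log N)^{1/2-\epsilon}$.

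**Proof of Theorem 2, assuming Theorem 1:** We reduce from unweighted MAX-CUT, which is NP-hard [12]. Let $\mathcal G$ be the code of all cuts of the complete graph on $t$ vertices. It has length $\ell=\binom t2$ and no identically zero coordinate. Choose a member $\mathcal C$ of the family whose length is a sufficiently large polynomial in $t$.

If some check has odd size, let $h$ be such a check. Otherwise let $h=\emptyset$. The subcode of $\mathcal C$ vanishing on $h$ has checks of size at most $w$, distance at least $d$, and dimension at least $s-w\ge s/2$. Its parameter $\Lambda$ is at least $m^\epsilon/(4\log m)$. Apply Theorem 1 to this subcode, and add $h$ to $Z$. Then (1) holds for $\mathcal C$, and $Z$ is still disjoint from $I$ because $\mathcal G$ has no zero coordinate.

Let $\Gamma$ be a graph on the $t$ vertices with $e\ge1$ edges. Set $y_i=\ell+1$ on $Z$, set $y_i=-1$ at the positions of $I$ representing edges of $\Gamma$, and set $y_i=0$ elsewhere. Write $M=(\ell+1)|Z|$. Among codewords vanishing on $Z$, the maximum of $f_{\mathbf y}$ is
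$$M-e+2\,\mathrm{maxcut}(\Gamma)\ \ge\ M,\tag{2}$$
and it is attained at a nonzero codeword. Every other codeword has $f_{\mathbf y}\le M-2(\ell+1)+e<M$. Thus (2) is the maximum of $f_{\mathbf y}$ on $\mathcal C$.

It is also the maximum of $|f_{\mathbf y}|$. If $h=\emptyset$, the all-ones word lies in $\mathcal C$, and adding it changes the sign of $f_{\mathbf y}$. If $h\ne\emptyset$, every codeword has a zero in $h$, so $f_{\mathbf y}\ge-M+2(\ell+1)-e>-M$.

A solution of either problem therefore determines $\mathrm{maxcut}(\Gamma)$. The code and the sets $Z,I$ do not depend on $\Gamma$, so they can be built into a circuit. For a constructible family they can be computed in expected polynomial time. ∎

The rest of the paper proves Theorem 1.

### 3.2 Sparse Checks and Spikes

Let $g_1,\dots,g_m\in V=\mathbb F_2^s$ be the columns of a generator matrix of $\mathcal C$. Codewords are linear functionals on $V$, evaluated at these columns. A *flat* is a subspace of $V$ spanned by columns. For $h\subseteq[m]$, let $\mathrm{rk}_F(h)$ be the rank of $\{g_i:i\in h\}$ modulo the flat $F$. Define
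$$\Psi(F)=\sum_{\text{checks }h}\mathrm{rk}_F(h)+\sum_{i=1}^m\mathrm{rk}_F(\{i\}),\qquad T=\left\lceil\frac{4wm}{s}\right\rceil .$$
Each summand is nonincreasing in $F$, and $0\le\Psi\le2wm$.

**Definition 3.** A flat $F'\supsetneq F$ is a *dense extension* of $F$ if
$$\Psi(F)-\Psi(F')\ge T\dim(F'/F).$$

**Definition 4.** A *$q$-spike over a flat $W$* consists of positions $u,v_1,v_1',\dots,v_q,v_q'$ such that $g_u,g_{v_1},\dots,g_{v_q}$ are independent modulo $W$ and
$$g_{v_k}+g_{v_k'}\equiv g_u\pmod W\qquad(1\le k\le q).$$

The name is borrowed loosely from matroid theory. The next proposition is where the sparsity of $\mathbf H$ is used.

**Proposition 1.** *For $q\ge1$, put*
$$L=3Tqw,\qquad \tau=\lceil L\log(m+1)\rceil+2,\qquad \rho=3\tau qw,$$
*and suppose that $T\rho\le d/2$. Given a flat $F\ne V$, a randomized polynomial-time procedure returns, with probability at least $1/2$, one of the following:*

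- *a dense extension of $F$;*
- *a $q$-spike over a flat $W\supseteq F$ with $\dim(W/F)+q+1\le\rho$.*

*Otherwise it reports failure.*

**Proof of Proposition 1:** Choose $u$ with $g_u\notin F$, and let $W_0=F$. The procedure runs rounds $j=0,\dots,2\tau-1$. All choices are deterministic except for one coin toss per round. At the start of round $j$ we have a flat $W_j\supseteq F$ with $g_u\notin W_j$ and $\dim(W_j/F)\le jqw$. Put
$$U_j=W_j+\langle g_u\rangle,\qquad A_j=\{i:\ g_i\in g_u+W_j\}.$$

*Step 1: test for density.* If $U_j$ is a dense extension of $F$, return it. Otherwise, the singleton terms of $\Psi$ give
$$1\le|A_j|\le\Psi(F)-\Psi(U_j)<T\rho\le d/2.\tag{3}$$
Call a check *violated* if it meets $A_j$ in an odd number of positions. By (3), the indicator of $A_j$ is not a codeword, so a violated check exists.

For a violated check $h$, the columns indexed by $h$ that lie outside $U_j$ sum to $g_u$ modulo $W_j$. Partition them into minimal nonempty sets with zero sum modulo $U_j$. Each part sums to $0$ or $g_u$ modulo $W_j$, so some part $h^*$ sums to $g_u$. This part has at least two elements, and each of its proper subsets is independent modulo $U_j$.

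*Step 2: look for a spike.* Greedily select violated checks $h_1,h_2,\dots$ whose spans form a direct sum in $V/U_j$. Stop when $q$ checks have been selected or no further check can be added.

If $q$ checks are selected, choose distinct $v_k,v_k'\in h_k^*$ for each $k$. Let $W$ be spanned by $W_j$ and the columns indexed by the sets $h_k^*\setminus\{v_k,v_k'\}$. The union of the sets $h_k^*\setminus\{v_k'\}$ is independent modulo $U_j$. Hence the chosen positions, together with $u$, form a $q$-spike over $W$. It satisfies the dimension bound, and we return it.

*Step 3: branch.* Otherwise, let $U_{j+1}$ be spanned by $U_j$ and the selected checks. By maximality, every violated check has smaller rank modulo $U_{j+1}$ than modulo $U_j$. Therefore
$$\Psi(U_j)-\Psi(U_{j+1})\ \ge\ \text{the number of violated checks in round }j.\tag{4}$$

Fix two positions of $h_1^*$, and toss a fair coin to omit one of them. Extend the remaining columns of $h_1^*$, using columns of the selected checks, to a basis of $U_{j+1}$ modulo $U_j$. Add this basis to $W_j$ to obtain $W_{j+1}$. Then $U_{j+1}=W_{j+1}\oplus\langle g_u\rangle$, and the dimension has grown by at most $qw$.

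*Analysis.* The omitted position belongs to every later set $A_{j'}$, while the other of the two positions belongs to none. Thus different sequences of $j$ coin tosses give different sets $A_j$. Two different sets satisfying (3) have different syndromes, since their symmetric difference has size less than $d$.

At most $(m+1)^L$ syndromes have weight less than $L$. Hence the probability that some round $j\ge\tau$ passes Step 1 with fewer than $L$ violated checks is at most
$$\sum_{j\ge\tau}(m+1)^L2^{-j}\le\tfrac12.$$
Suppose that this does not happen and that nothing has been returned after $2\tau$ rounds. Then (4) gives
$$\Psi(F)-\Psi(U_{2\tau})\ge\tau L=T\rho\ge T\dim(U_{2\tau}/F).$$
A final density test therefore returns $U_{2\tau}$. ∎

### 3.3 Adjustable Information Sets

A spike lets us exchange $v_k$ for $v_k'$ in an information set, independently for each $k$. A chain of spikes gives a shortened code whose generators can be adjusted one after another.

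**Proposition 2.** *There is an absolute constant $c_0>0$ such that the following holds whenever $d\ge\delta m$ and $pq^2\le c_0\delta\Lambda$. In expected polynomial time one can find positions $u_1,\dots,u_p$ and a polynomial-time rule assigning to each $z=(z_1,\dots,z_p)\in(\mathbb F_2^q)^p$ a set $B(z)\subseteq[m]$ and codewords $r_1,\dots,r_p$, such that:*

1. *The codewords vanishing on $B(z)$ are exactly the words $\sum_i\lambda_ir_i$, and such a word has value $\lambda_i$ at $u_i$.*
2. *The word $r_i$ depends only on $z_1,\dots,z_i$. For fixed $z_1,\dots,z_{i-1}$, the map $z_i\mapsto r_i$ is affine and injective. Its image is thus a coset of a $q$-dimensional subcode $\mathcal D_i$ determined by $z_1,\dots,z_{i-1}$.*

**Proof of Proposition 2:** Since $T\le5wm/s$, we have
$$\rho=O\!\left(\frac{q^2s}{w\Lambda}\right),\qquad T\rho=O\!\left(\frac{q^2m}{\Lambda}\right).$$
For small $c_0$, it follows that $T\rho\le d/2$ and $p\rho\le s/2$.

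Start with $F=0$ and apply Proposition 1 repeatedly. If it returns a dense extension, replace $F$ by that extension. If it returns a spike over $W$, replace $F$ by the span of $W$ and the spike. The dense extensions add at most $2wm/T\le s/2$ dimensions in total, and each spike adds at most $\rho$. Hence $F\ne V$ until $p$ spikes have been found. Every successful call increases $\dim F$, so the expected number of calls is at most $2s$.

Number the spikes in reverse order of discovery. Spike $i$ has positions $u_i,v_{ik},v_{ik}'$ and lies over $W_i$. Let $F_i$ be its span together with $W_i$, so that
$$W_p\subset F_p\subseteq W_{p-1}\subset\dots\subseteq W_1\subset F_1\subseteq V.$$
Choose a set $B_0$ of positions giving bases of $W_p$, of each $W_{i-1}/F_i$, and of $V/F_1$. Define
$$B(z)=B_0\cup\{v_{ik}:z_{ik}=0\}\cup\{v_{ik}':z_{ik}=1\}.$$
For every $z$, the columns indexed by $B(z)\cup\{u_1,\dots,u_p\}$ form a basis of $V$ that contains a basis of each flat in the chain. Let $r_i$ be the codeword equal to one at $u_i$ and zero at the other positions of this basis. This proves the first claim.

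The word $r_i$ vanishes on $W_i$, so the spike relations show that its value at $v_{ik}$ is $z_{ik}$. Its restriction to $F_i$ is therefore an injective affine function of $z_i$. It is extended to $V$ by requiring it to vanish on the basis columns outside $F_i$. Those columns depend only on $z_1,\dots,z_{i-1}$, which proves the second claim. ∎

We will examine these codewords on a sample $\xi=(\xi_1,\dots,\xi_n)$ of independent uniform positions in $[m]$. For a word $r$, write $\bar r=(r_{\xi_1},\dots,r_{\xi_n})$. An index $j\in[n]$ is *free* for a subcode $\mathcal D$ if $\bar r$ is the $j$th unit vector for some $r\in\mathcal D$.

**Proposition 3.** *Let $d\ge\delta m$, and let $\mathcal D$ be a fixed subcode of dimension $4n^2$. The probability that $\mathcal D$ has fewer than $\delta n/4$ free indices is at most $4\cdot2^{-\delta n/8}$.*

**Proof of Proposition 3:** See the Appendix.

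## 4 The Embedding Algorithm

We may assume that the target code $\mathcal G\subseteq\mathbb F_2^\ell$ has no identically zero coordinate. Otherwise, append a zero coordinate and adjoin the all-ones word. The new code has no zero coordinate, and shortening its last position recovers the old one.

We call $r_1,\dots,r_p$ *rows*. The difficulty is that the free indices change from row to row, in a way that depends on our earlier choices. We therefore prescribe inner products of $\bar r_i$ with long test vectors, which meet many different sets of free indices. Most rows are chosen at random, and they serve to make the test vectors long.

### 4.1 Parameters and Description

The following constants depend only on $\delta$. Put $\alpha=\delta/4$ and $P=\lfloor8/\alpha\rfloor+1$. Choose $\gamma\in(0,1/2)$ with binary entropy $h_2(\gamma)\le\alpha/(32P)$, and put $\sigma=\lfloor(4/\alpha)\ln(1/\gamma)\rfloor$. For a large integer $C_1=C_1(\delta)$, define
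$$n=C_1\ell^{\sigma+3},\qquad b=\left\lfloor\frac{\alpha n}{8P}\right\rfloor,\qquad p=Pb,\qquad q=4n^2,$$
$$\kappa=4\ell\lceil\log(n+1)\rceil,\qquad \Delta=\kappa^{\sigma+1},\qquad Q=\frac{(\sigma+1)\ell}{\gamma}.$$
Since $Q\Delta=O_\delta(\ell^{\sigma+2}\log^{\sigma+1}n)$, a sufficiently large $C_1$ ensures, for all $\ell\ge1$, that
$$b\ge\frac{\alpha n}{16P},\qquad Q\le\frac b2,\qquad \Delta\le\frac{\alpha n}8,\qquad PQ\Delta\le\frac{\delta n}{16}.\tag{5}$$
Moreover, $pq^2\le16n^5$. Proposition 2 therefore applies if the constant $c$ in Theorem 1 is small enough.

The algorithm chooses $z_1,\dots,z_p$ in $P$ phases of $b$ rows each. Let $S_i\subseteq[n]$ be the set of free indices of $\mathcal D_i$. It is known before $z_i$ is chosen. Some rows will be declared *plain*.

At the start of a phase, let $\mathcal R$ be the set of plain rows from earlier phases. Let $\Omega$ be the set of indices belonging to $S_i$ for at least $b$ rows $i\in\mathcal R$. Both sets stay fixed during the phase. For $J\subseteq\Omega$, define the space of test vectors
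$$Y(J)=\{\eta\in\mathbb F_2^n:\ \mathrm{supp}(\eta)\subseteq J,\ \langle\bar r_i,\eta\rangle=0\text{ for all }i\in\mathcal R\}.$$

A *class* is a set $J\subseteq\Omega$ together with a list of rows and a linear map $\theta:\mathbb F_2^\ell\to Y(J)^*$. To *reset* a class means to empty its list and draw $\theta$ uniformly among the linear maps vanishing on $\mathcal G$. We write $\mathbf e_k$ for the $k$th unit vector of $\mathbb F_2^\ell$.

---

**Algorithm 1: Embedding a target code**

**Input:** $\mathbf H$, $\mathcal G$.

**Initialization:** Apply Proposition 2. Then draw the sample $\xi$ independently.

**Iteration:** At the start of each phase, compute $\mathcal R$ and $\Omega$ and discard all classes. Process each row $i$ of the phase as follows.

1. If $|S_i|<\alpha n$, abort.
2. If $|S_i\cap\Omega|<\alpha n/2$, declare the row plain, draw $z_i$ uniformly, and go to the next row.
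3. While at least $\alpha n/4$ indices of $\Omega$ lie in no class, form a new class $J$ from these indices with $\dim Y(J)=\Delta$, and reset it.
4. Assign the row to a class $J$ with $|S_i\cap J|\ge\alpha|J|/4$. Put $D=\dim Y(J)$.
5. If $\dim Y(J\setminus S_i)>D/\kappa$, *shrink* the class to $J\setminus S_i$ and reset it. Draw $z_i$ uniformly and go to the next row.
6. Otherwise choose $E_i\subseteq J\setminus S_i$ with $|E_i|\le D/\kappa$ and $Y(J\setminus(S_i\cup E_i))=0$. Append $i$ to the list of the class, say in place $k$. Draw $z_i$ uniformly subject to
$$\langle\bar r_i,\eta\rangle=\theta(\mathbf e_k)(\eta)\qquad\text{for all }\eta\in Y(J\setminus E_i).\tag{6}$$
If $k=\ell$, stop.

Also abort whenever Step 3 or Step 5 produces a class with fewer than $\gamma n$ indices. After a stop or an abort, draw all remaining $z_i$ uniformly.

**Output:** $z$ and, if the algorithm stopped in Step 6, the class with the complete list.

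---

### 4.2 Correctness

**Lemma 1.** *Steps 3, 4 and 6 can always be carried out, and at least a fraction $2^{-\Delta}$ of all $z_i$ satisfy (6). Before any abort, every class has $\kappa\le\dim Y(J)\le\Delta$. In each phase, at most $Q$ rows are assigned to classes and at most $(\sigma+1)/\gamma$ maps $\theta$ are used.*

**Proof of Lemma 1:** We have $|\mathcal R|\le p\le\alpha n/8$. The uncovered indices in Step 3 thus support a test space of dimension at least $\alpha n/8\ge\Delta$. Deleting an index lowers this dimension by at most one, so dimension exactly $\Delta$ can be reached.

After Step 3, at least $\alpha n/4$ indices of $S_i$ lie in classes. The classes are disjoint subsets of $[n]$, so one of them meets the requirement of Step 4.

In Step 6, take $E_i$ to be an information set of $Y(J\setminus S_i)$. Then no nonzero vector in $Y(J\setminus E_i)$ vanishes on $S_i$. The coordinate functionals indexed by $S_i$ therefore span $Y(J\setminus E_i)^*$. By the definition of a free index, changing $z_i$ can add any of these functionals to $\langle\bar r_i,\cdot\rangle$. Thus (6) is a consistent affine system of rank at most $\Delta$.

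Each shrinking multiplies the size of a class by at most $1-\alpha/4$. Before an abort, all classes have size at least $\gamma n$. There are consequently at most $1/\gamma$ classes in a phase, and each is shrunk at most $\sigma$ times. Its test space always has dimension at least $\Delta/\kappa^\sigma=\kappa$. Each class has at most $\sigma+1$ successive versions, and each version receives at most $\ell$ rows. This gives both counts. ∎

**Lemma 2.** *If the algorithm does not abort, it completes a list.*

**Proof of Lemma 2:** Otherwise, each of the $P$ phases has at least $b-Q\ge b/2$ plain rows. Count pairs $(i,j)$ in which row $i$ is plain, $j\in S_i$, and $j\notin\Omega$ during the phase of $i$. Each plain row contributes at least $\alpha n/2$ pairs. Their total number is thus at least $Pb\alpha n/4>2bn$.

On the other hand, an index enters $\Omega$ permanently at the end of the phase in which its count reaches $b$. It therefore occurs in fewer than $2b$ pairs, a contradiction. ∎

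Let $D=\dim Y(J)$. Call the map $\theta$ of a class *sound* if, for every $\lambda\notin\mathcal G$, the functional $\theta(\lambda)$ is not a sum of at most $\ell D/\kappa$ coordinate functionals on $Y(J)$. The empty sum is included.

**Lemma 3.** *A complete list in a class with a sound map yields $\mathcal G$ as a minor of $\mathcal C$.*

**Proof of Lemma 3:** Let the list be $i_1,\dots,i_\ell$. Put $E=\bigcup_kE_{i_k}$ and $J'=J\setminus E$, so that $|E|\le\ell D/\kappa$. Define
$$I=(u_{i_1},\dots,u_{i_\ell}),$$
$$Z=B(z)\ \cup\ \{u_i:\ i\notin\mathcal R\cup\{i_1,\dots,i_\ell\}\}\ \cup\ \{\xi_j:\ j\in J'\}.$$

By Proposition 2, a vector $\lambda\in\mathbb F_2^\ell$ belongs to the right-hand side of (1) exactly when $\sum_k\lambda_k\bar r_{i_k}$ agrees on $J'$ with a combination of the vectors $\bar r_i$, $i\in\mathcal R$. By duality, this means that $\sum_k\lambda_k\bar r_{i_k}$ is orthogonal to $Y(J')$. By (6), it means that $\theta(\lambda)$ vanishes on $Y(J')$.

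A functional on $Y(J)$ vanishes on $Y(J')$ exactly when it is a sum of coordinate functionals indexed by $E$. Since $\theta$ is sound and vanishes on $\mathcal G$, this holds for $\theta(\lambda)$ exactly when $\lambda\in\mathcal G$. Hence (1) holds. Finally, $I$ is disjoint from $Z$ because $\mathcal G$ has no zero coordinate. ∎

### 4.3 Probability of Success

**Lemma 4.** *For sufficiently large $C_1$, with probability at least $1/2$ the algorithm does not abort and every map it uses is sound.*

**Proof of Lemma 4:** There are three possible failures.

*An unsound map.* For $\lambda\notin\mathcal G$, the functional $\theta(\lambda)$ is uniform among $2^D$ possibilities. At most $(n+1)^{\ell D/\kappa}\le2^{D/4}$ of them are forbidden. Since $D\ge\kappa$, there are at most $2^\ell\le2^{D/4}$ choices of $\lambda$. Each map is thus unsound with probability at most $2^{-D/2}\le n^{-2}$. By Lemma 1, the total probability is at most $P(\sigma+1)/(\gamma n^2)$.

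*A small class.* A class produced in Step 3 or Step 5 has $Y(J)\ne0$. If $|J|<\gamma n$, then $Y(\Omega)$ contains a nonzero vector of weight less than $\gamma n$.

Fix a nonzero $\eta\in\mathbb F_2^n$. Whenever row $i$ is plain and $S_i$ meets $\mathrm{supp}(\eta)$, the bit $\langle\bar r_i,\eta\rangle$ is uniform given the past. Both conditions are determined before $z_i$ is drawn. If $\eta$ ever lies in $Y(\Omega)$, there are at least $b$ such rows, and the first $b$ of these bits are all zero. This has probability at most $2^{-b}$. A union bound over vectors of weight less than $\gamma n$ gives failure probability at most
$$2^{h_2(\gamma)n-b}\le2^{-b/2}.$$

*Too few free indices.* Call a pair $(\xi,z)$ bad if some $\mathcal D_i$ has fewer than $\alpha n$ free indices. If $z$ were uniform and independent of $\xi$, Proposition 3 would bound the probability of a bad pair by $4p\,2^{-\delta n/8}$.

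Now fix $\xi$ and the random bits used for the maps $\theta$. By Lemma 1, along every run all but at most $PQ$ of the vectors $z_i$ are drawn uniformly. Each remaining vector is uniform on a set of density at least $2^{-\Delta}$. Every value of $z$ is therefore produced with probability at most $2^{PQ\Delta}2^{-pq}$. By (5), the probability of a bad pair in the actual algorithm is at most
$$4p\,2^{PQ\Delta-\delta n/8}\le4n\,2^{-\delta n/16}.$$

All three bounds tend to zero as $C_1\to\infty$, uniformly in $\ell$. ∎

**Proof of Theorem 1:** By Lemmas 2–4, one run of Algorithm 1 yields the required minor with probability at least $1/2$. Every step after the initialization is linear algebra over $\mathbb F_2$ in dimension at most $m$. Equation (1) can also be verified by linear algebra. Repeating the algorithm until the verification succeeds gives a correct output in expected polynomial time. ∎

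## 5 Conclusions

Every binary code with bounded check sizes, linear distance and dimension at least $m^{1/2+\epsilon}$ contains all polynomially shorter binary linear codes as minors. In the very sparse regime of Remark 2, the distance that makes an LDPC-based sensing matrix incoherent thus also makes exact correlation maximization hard, in the sense of Theorem 2. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no choice of degree distribution, redundant checks or polynomial-size decoding list makes belief propagation exact and efficient on all inputs for such a family.

The result concerns exact maximization for worst-case soft inputs. It does not exclude approximate maximization, or efficient recovery when $\mathbf y$ is promised to be close to a sparse combination of columns. The exponent $c$ has not been optimized. We do not know whether Theorem 1 holds for good codes without sparse checks, or whether Theorem 2 holds when all entries of $\mathbf y$ are $\pm1$.

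## Appendix: Proof of Proposition 3

We first pass to a subcode whose support is stable, in the spirit of generalized Hamming weights [13]. Start with $\mathcal D'=\mathcal D$. If a subcode of codimension at most $2n$ in $\mathcal D'$ has support smaller by more than $m/(2n)$, replace $\mathcal D'$ by that subcode. This happens at most $2n-1$ times, so the final $\mathcal D'$ has dimension at least $2n$. Its support $S$ has size at least $\delta m$.

Next we use the standard device of a double sample. Extend $\xi$ to $2n$ independent uniform positions, and let $\chi_j$ be evaluation at $\xi_j$, viewed as a functional on $\mathcal D'$. A *relation* is a set $J\subseteq[2n]$ such that $\xi_j\in S$ for all $j\in J$ and $\sum_{j\in J}\chi_j=0$. There are $2^\nu$ relations, where $\nu$ counts the indices $j$ for which $\chi_j$ is nonzero and lies in the span of $\chi_1,\dots,\chi_{j-1}$.

For $j$ to be counted, $\xi_j$ must lie in $S$ but outside the support of the subcode of $\mathcal D'$ vanishing at $\xi_1,\dots,\xi_{j-1}$. By the choice of $\mathcal D'$, this has conditional probability at most $1/(2n)$. Therefore
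$$\mathbb E\,2^\nu\le\Big(1+\frac1{2n}\Big)^{2n}<3.$$

All sets of a given size $a$ are equally likely to be relations, and at most a fraction $2^{-a}$ of them lie in $[n]$. Hence, except with probability $3\cdot2^{-\delta n/8}$, every relation inside $[n]$ has size less than $\delta n/8$. These relations form a binary linear space, and the average size of its members is half the size of their union. Their union then has size less than $\delta n/4$.

By the Chernoff bound, at least $\delta n/2$ indices $j\le n$ satisfy $\xi_j\in S$, except with probability $e^{-\delta n/8}$. If such an index belongs to no relation inside $[n]$, then $\chi_j$ is outside the span of the other $n-1$ functionals, so $j$ is free. Thus at least $\delta n/4$ indices are free, except with probability at most $4\cdot2^{-\delta n/8}$. ∎
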